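\documentclass{article}

\usepackage[numbers]{natbib}
\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\GapSVP}{\mathrm{GapSVP}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\size}{size}
\DeclareMathOperator{\sv}{sv}

\title{Hardness of Inference for Ferromagnetic Models\\ on Graphs with Motifs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Ferromagnetic models are a main source of guarantees for belief propagation on loopy graphs, and one may hope that ferromagnetism keeps inference tractable when edges are replaced by motifs. We show that it does not, unless lattice problems are easy. We study the model with unit ferromagnetic interactions on triangles whose spins are $q$-th roots of unity. For $q=2$ this is the three-spin Ising model. For every $q\ge5$ and at every temperature, we reduce the approximation of the theta function of an arbitrary lattice to the approximation of its partition function. An efficient algorithm that approximates the partition function of $N$ spins within a factor $\exp(N^{1-\delta})$, or that merely tells magnetization at most $0.01$ from magnetization at least $0.99$, would approximate the length of the shortest vector of every $n$-dimensional lattice within a factor $O(\sqrt n)$. At low temperature this holds on hyper-graphs of logarithmic girth in which every spin lies in at most three triangles.
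\end{abstract}

\section{Introduction}
A graphical model specifies a high dimensional distribution through local interactions, and inference is the task of computing its marginals and its normalization constant. When the interactions live on triangles, a basic example is
\begin{equation}\label{equ:Model}
\PP(X)=\frac1Z\exp\bigg(\beta\Big(\sum_i h_i\re X_i+\sum_{(i,j,k)}J_{ijk}\re(X_iX_jX_k)\Big)\bigg),
\end{equation}
where each spin $X_i$ is a $q$-th root of unity. This is the \emph{clock model} with three-spin interactions, and $q=2$ is the Ising model. The model is \emph{ferromagnetic} if all $h_i$ and $J_{ijk}$ are non-negative. In that case there is no frustration, since the all-ones configuration optimizes every term. Moreover, by the inequalities of \citet{ginibre}, every correlation is non-negative and increases with every coupling.

For pairwise Ising models, ferromagnetism leads to algorithms. The Markov chain of \citet{js} approximates $Z$ in polynomial time on every graph and at every temperature. Belief propagation (BP), whose fixed points are the stationary points of the Bethe free energy \cite{yfw}, also behaves well. In a positive field it gives asymptotically correct marginals on locally tree-like graphs \cite{dm}, and on every graph it reaches the global Bethe optimum from the all-ones initialization \cite{koehler}.

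Real networks contain triangles and other motifs, and BP extends to them \cite{yoon}. It is natural to ask whether ferromagnetism still makes inference tractable there, by generalized BP or by any other method.

Before giving our answer, we recall what is known.

\medskip
\noindent\textbf{Related work and our contribution}
\medskip

\citet{cv} study the model (\ref{equ:Model}) with $q=2$. Assuming that a sufficiently large fixed point exists, they show that generalized BP converges from the all-ones initialization to the largest fixed point, and they compare its Bethe free energy with that of other messages. Their work is the starting point of this paper. We ask about the true marginals and the true partition function.

The existing evidence that ferromagnetic partition functions are hard to approximate consists of reductions from \#BIS, the problem of approximately counting independent sets in bipartite graphs. Goldberg and Jerrum give such reductions for the Potts model \cite{gjpotts} and for Ising models with higher order interactions \cite{gjmatroid}, and \citet{gsvy} treat bounded degree Potts models. NP-hardness is known when one adds a source of frustration, such as conflicting Potts fields \cite{gjfields} or a fixed magnetization \cite{cdkp}. However, \#BIS is not known to be hard under any standard assumption, and \citet{ly} recently approximated it in time $\exp(\tilde O(n^{1/3}))$. Their algorithm handles log-supermodular weights, which through the random cluster representation include (\ref{equ:Model}) for $q=2$ and $q=3$.

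In this paper, we show that for every $q\ge5$ and every $\beta>0$ the ferromagnetic model (\ref{equ:Model}), with all $h_i,J_{ijk}\in\{0,1\}$, can simulate the Gaussian mass of an arbitrary lattice (Theorem~\ref{thm:Simulation}). It follows that even very crude inference is as hard as the worst case of the gap shortest vector problem with factor $O(\sqrt n)$ (Theorem~\ref{thm:Hardness}). The best known algorithms for this problem take exponential time, and its hardness for polynomial factors is the worst-case assumption behind lattice cryptography \cite{regev}. The hard instances have logarithmic girth, and for large $\beta$ they have hyper-degree at most three. So they are the sparse, tree-like hyper-graphs for which generalized BP was designed. To our knowledge, this is the first hardness result under a standard assumption for approximating the partition function of a fixed finite-state model that satisfies the Ginibre inequalities.

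The proof has three steps. We first encode a lattice in a ferromagnet of continuous angles. We then build a continuous angle out of $q$-state spins. A block of spins just below its critical temperature has a rigid order parameter of small length $\rho$. The rigidity appears at order $\rho^4$, while the preference for $q$ special directions appears only at order $\rho^q$. For $q\ge5$, the order parameter can therefore be rigid and still rotate freely. Finally, we realize all couplings by trees and long chains of unit triangles.

Several ingredients are classical. Periodic Gaussians describe continuous angles at low temperature \cite{villain}, and Gaussian sums detect short lattice vectors \cite{banaszczyk,ar,sd}. Digit expansions are a standard tool in lattice cryptography \cite{mp}. The emergence of rotational symmetry in planar clock models with $q\ge5$ goes back to \citet{jkkn}. Nearly critical mean-field blocks were used to build continuous spins by \citet{sg}, and critical blocks were used as gadgets in \cite{gjpotts}, together with series and parallel compositions. Our trees rely on the martingale of \citet{ks}.

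The result has limits. It says nothing about $q\le4$, and in particular nothing about the Ising case. It is not an NP-hardness result, since the lattice problem with factor $C\sqrt n$ lies in $\mathrm{NP}\cap\mathrm{coNP}$ \cite{ar}. The reduction has a large polynomial overhead, which we do not try to optimize.

\section{Clock Models on Graphs with Motifs}\label{sec:model}
Throughout, $q\ge5$ and a rational $\beta>0$ are fixed. We write $\ee(t)=\exp(2\pi\sqrt{-1}\,t)$ and $\Omega=\{\ee(k/q):k\in\Z\}$. For $u,v\in\C$, let $\langle u,v\rangle=\re(\bar uv)$.

\begin{definition}
A \emph{unit triangle model} consists of $N$ spins with values in $\Omega$, a set of triangles (three-element sets of spins), and fields $h_i\in\{0,1\}$. Its distribution is (\ref{equ:Model}) with $J_{ijk}=1$ on every triangle.
\end{definition}

The \emph{magnetization} of spin $i$ is $\E\re X_i$. The \emph{hyper-degree} of a spin is the number of triangles that contain it. The \emph{girth} is the least number of triangles on a cycle of the incidence graph of spins and triangles.

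We also need an intermediate model whose variables are \emph{rotors}, that is, points of the unit circle.

\begin{definition}
A \emph{ferromagnetic cubic} in complex variables $Y_1,\ldots,Y_p$ is a function
\[
H(Y)=\sum_\alpha J_\alpha\re\chi_\alpha(Y),\qquad J_\alpha\ge0,
\]
where each monomial $\chi_\alpha$ is a product of one, two or three factors of the form $Y_a$ or $\bar Y_a$. Its \emph{total weight} is $\sum_\alpha J_\alpha$.
\end{definition}

Integrals over rotors are taken with respect to the uniform probability measure.

Next, we recall the lattice problems. Let $B$ be a non-singular rational $n\times n$ matrix of bit length $\size(B)$. The \emph{theta function} and the shortest vector length of the lattice $B\Z^n$ are
\begin{equation}
\Theta(B)=\sum_{x\in\Z^n}e^{-\pi|Bx|^2},\qquad \sv(B)=\min_{x\in\Z^n\setminus\{0\}}|Bx|.
\end{equation}
We write $\E_B$ for expectation under the law $e^{-\pi|Bx|^2}/\Theta(B)$ on $\Z^n$. The problem $\GapSVP_\gamma$ is to decide whether $\sv(B)\le1$ or $\sv(B)>\gamma$. We use two facts from \citet[Lemmas 1.4 and 1.5]{banaszczyk}:
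\begin{equation}\label{equ:Banaszczyk}
\Theta(tB)\ge t^{-n}\Theta(B)\quad(t\ge1),\qquad\qquad
\sum_{x:\,|Bx|>\sqrt n}e^{-\pi|Bx|^2}\le4^{-n}\Theta(B).
\end{equation}

To follow one marginal through the reduction, we carry along a test function. Fix an integer $K=K(q)\ge1$ with
\begin{equation}\label{equ:K}
q\exp\big(1-K(1-\cos(2\pi/q))\big)\le10^{-3}.
\end{equation}
A \emph{probe} is a convex function $f:\C\to\R$ with $|f(y)|\le K|y|+|y|^2$. By convexity, probes are uniformly bounded and uniformly Lipschitz on $\{|y|\le2\}$. For the partition function alone, it is enough to take $f=0$.

The positive constants $c,C$ and the constants in $O(\cdot)$ depend only on $q$ and $\beta$. The accuracy $\varepsilon$ is assumed to be smaller than a suitable constant. Real numbers are computed to polynomially many bits, and the resulting errors are absorbed in $\varepsilon$.

\section{Free Energy of Rotor Models}\label{sec:rotor}
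At low temperature, the partition function of a rotor model is a sum over the local minima of its energy. We want these minima to be the points of a given lattice. The difficulty is that the entries of $B$ may be exponentially large and exponentially precise, while the total weight must stay polynomial. The next lemma removes this difficulty by writing all numbers in base $q$.

\begin{lemma}\label{lem:Digits}
Let $\kappa\ge2$ and $0<\eta<1$. In polynomial time we can compute integer matrices $A\in\Z^{m\times p}$ and $A'$, and weights $\kappa_1,\ldots,\kappa_m\in[\kappa,2q^2\kappa/\eta]$, with the following properties. Write $\|\zeta\|^2=\sum_l\kappa_l\zeta_l^2$ and $\mathcal K=\{\zeta\in\Z^m:A'\zeta=0\}$.
\begin{enumerate}
\item[(a)] The numbers $m,p$ and the sums of the absolute values of all entries of $A$ and $A'$ are at most $P$, where $P$ is polynomial in $\size(B)$ and $\log(\kappa/\eta)$.
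\item[(b)] $A$ is injective, $A'A=0$, and there is a homomorphism $\zeta\mapsto x(\zeta)$ from $\mathcal K$ onto $\Z^n$ with kernel $A\Z^p$.
\item[(c)] For $\zeta\in\mathcal K$ and $x=x(\zeta)$, the number $Q(x)=\min_{t\in\R^p}\|At-\zeta\|^2$ satisfies
\[
|Bx|^2\le Q(x)\le(1+3\eta)|Bx|^2.
\]
\item[(d)] $(At)_1=qt_1$ for all $t$, and $\zeta_1\equiv x_1(\zeta)\pmod q$ for all $\zeta\in\mathcal K$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Delta\ge1$ be the least common denominator of the entries of $B$. Expanding the entries of $\Delta B$ in base $q$, with signs, gives a matrix polynomial $\mathbf B(T)$ of some degree $b$ with $\mathbf B(q)=\Delta B$. Its coefficients have integer entries in $(-q,q)$. Put $\Pi_k=\sum_{j=0}^kq^{2j}$, and let $k$ be the least integer such that
\[
\kappa':=\Pi_k/\Delta^2\ge\kappa/\eta .
\]
Then $k\ge1$ and $\kappa'\le2q^2\kappa/\eta$. An integer $d\ge k$ is chosen below.

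Let $\mathcal P_j$ be the space of polynomials in $T$ of degree less than $j$ with coefficients in $\R^n$. We identify a polynomial with its list of coefficients, and write $|\cdot|$ for the Euclidean norm of this list. Define $A:\mathcal P_d\times\mathcal P_k\to\mathcal P_{d+1}\times\mathcal P_{k+1}\times\mathcal P_{d+b}$ and $A'$ by
\begin{align}
A(u,v)&=\big((q-T)u,\ (q-T)v,\ \mathbf B(T)u-v\big),\\
A'(z,y,w)&=\mathbf B(T)z-y-(q-T)w.
\end{align}
The coordinates of $y$ have weight $\kappa'$, and those of $z$ and $w$ have weight $\kappa$. For $\zeta=(z,y,w)$, let $x(\zeta)=z(q)$. If the first coordinates of the constant terms of $u$ and $z$ are listed first, then (d) holds.

Clearly $A$ is injective and $A'A=0$. Exact division by $q-T$ preserves integrality. So for $x\in\Z^n$ the triple
\[
z=x,\qquad y=\Delta Bx,\qquad w=(\mathbf B(T)-\Delta B)x/(q-T)
\]
lies in $\mathcal K$ and is mapped to $x$. If $A'\zeta=0$, then $y(q)=\Delta Bz(q)$. If in addition $z(q)=0$, then $z=(q-T)u$ and $y=(q-T)v$ for some $u,v$, and hence $w=\mathbf B(T)u-v$. This holds over $\Z$, which proves (b). It also holds over $\R$, so $Q(x)$ is the minimum of $\|(z,y,w)\|^2$ over all real triples in the kernel of $A'$ with $z(q)=x$.

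Any such triple has $y(q)=\Delta Bx$. By Cauchy--Schwarz, $\kappa'|y|^2\ge\kappa'|\Delta Bx|^2/\Pi_k=|Bx|^2$, which is the lower bound in (c). For the upper bound, take
\[
z=q^{-d}T^dx,\qquad y=\frac{\Delta Bx}{\Pi_k}\sum_{j=0}^kq^jT^j,\qquad w=\frac{\mathbf B(T)z-y}{q-T}.
\]
Then $\kappa'|y|^2=|Bx|^2$. Since $|(q-T)w|\ge(q-1)|w|\ge|w|$, we have
\[
\kappa(|z|^2+|w|^2)\le2\kappa|y|^2+\kappa\big(|z|^2+2|\mathbf B(T)z|^2\big)
\le2\eta|Bx|^2+3\kappa(b+1)n^2q^{2-2d}\,\|B^{-1}\|_{\mathrm{op}}^2\,|Bx|^2 .
\]
The last term is at most $\eta|Bx|^2$ for some $d$ that is polynomial in $\size(B)$ and $\log(\kappa/\eta)$. This proves (c) and (a).
\end{proof}

We now place a rotor on each column of $A$ and a ferromagnetic interaction on each row.

\begin{lemma}\label{lem:Rotor}
Given $B$ and $\varepsilon$, we can compute a ferromagnetic cubic $H$ and a number $\Gamma_1>0$ such that, for every probe $f$,
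\begin{equation}\label{equ:Rotor}
\int e^{H(Y)+f(Y_1)}\,dY=e^{O(\varepsilon)}\,\Gamma_1\,\Theta(B)\,\E_B\,e^{f(\ee(x_1/q))}.
\end{equation}
The running time, the number of rotors and the total weight are polynomial in $\size(B)$ and $1/\varepsilon$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:Digits} with $\eta=\varepsilon/n$. Put $\delta=\kappa^{-1/3}$ and $\bar\kappa=2q^2\kappa/\eta$. Since $P$ depends only polylogarithmically on $\kappa$, we can choose $\kappa$ polynomial in $\size(B)$ and $1/\varepsilon$ so that
\begin{equation}\label{equ:Kappa}
P\delta\le\varepsilon,\qquad P\bar\kappa\delta^4\le\varepsilon,\qquad
2^Pe^{-\kappa\delta^2}\le\varepsilon(\bar\kappa P^2)^{-P/2}.
\end{equation}
We compare two functions on $\R^p/\Z^p$:
\begin{align}
\psi(t)&=\exp\Big(\sum_l\frac{\kappa_l}{2\pi}\big(\cos(2\pi(At)_l)-1\big)+f(\ee(t_1))\Big),\\
\tilde\psi(t)&=\sum_{\zeta\in\mathcal K}\exp\Big(-\pi\|At-\zeta\|^2+f\big(\ee(x_1(\zeta)/q)\big)\Big).
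\end{align}

Call $\zeta\in\Z^m$ \emph{close} to $t$ if $|At-\zeta|_\infty\le\delta$. At most one $\zeta$ is close. If $\zeta$ is close, then the integer vector $A'\zeta=A'(\zeta-At)$ has entries of absolute value at most $P\delta<1$, so $\zeta\in\mathcal K$. By Lemma~\ref{lem:Digits}(d), $t_1$ is within $\delta$ of $x_1(\zeta)/q$ modulo $1$. Taylor expansion of the cosine shows that $\psi(t)$ equals the $\zeta$-term of $\tilde\psi(t)$ up to a factor $\exp(O(P\bar\kappa\delta^4+\delta))=e^{O(\varepsilon)}$.

If no vector is close, then $\psi(t)=O(e^{-\kappa\delta^2})$, because $1-\cos2\pi r\ge8r^2$ for $|r|\le1/2$. For every $t$, the terms of $\tilde\psi(t)$ that are not close sum to at most
\[
O(1)\,e^{-\pi\kappa\delta^2/2}\sum_{\zeta\in\Z^m}e^{-\pi\kappa|At-\zeta|^2/2}=O(2^Pe^{-\kappa\delta^2}).
\]
Hence $\int\psi=e^{O(\varepsilon)}\int\tilde\psi+O(2^Pe^{-\kappa\delta^2})$.

By Lemma~\ref{lem:Digits}(b), the integral of $\tilde\psi$ unfolds into one Gaussian integral over $\R^p$ for each $x\in\Z^n$:
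\begin{equation}\label{equ:Unfold}
\int\tilde\psi=\Gamma_0\sum_{x\in\Z^n}e^{-\pi Q(x)+f(\ee(x_1/q))},\qquad
\Gamma_0=\det\big(A^\top\mathrm{diag}(\kappa_l)A\big)^{-1/2}\ge(\bar\kappa P^2)^{-P/2}.
\end{equation}
The term $x=0$ and (\ref{equ:Kappa}) show that the additive error above is a relative error $O(\varepsilon)$. By Lemma~\ref{lem:Digits}(c) and (\ref{equ:Banaszczyk}),
\[
0\le\sum_x\big(e^{-\pi|Bx|^2}-e^{-\pi Q(x)}\big)\le\big(1-(1+3\eta)^{-n/2}\big)\Theta(B)=O(\varepsilon)\Theta(B),
\]
and every summand is non-negative. Since $f$ is bounded on the circle, we obtain
\begin{equation}\label{equ:Psi}
\int\psi=e^{O(\varepsilon)}\,\Gamma_0\,\Theta(B)\,\E_B\,e^{f(\ee(x_1/q))}.
\end{equation}

It remains to lower the order of the interactions. Put $Y_a=\ee(t_a)$. For a non-zero row $l$, the number $\ee((At)_l)$ is a product $F_1\cdots F_r$ of factors $Y_a$ or $\bar Y_a$. Introduce new rotors $U_1,\ldots,U_r$ for this row, put $U_0=1$, and let the row contribute
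\[
\frac{\kappa_l}{2\pi}\re U_r+J\sum_{j=1}^r\re\big(U_j\bar U_{j-1}\bar F_j\big),\qquad J=(P\bar\kappa/\varepsilon)^2,
\]
to $H$. There are at most $P$ new rotors in all. For fixed $Y$, change variables to $\xi_j=U_j\bar U_{j-1}\bar F_j$. After normalization, the $J$-terms make the $\xi_j$ independent with density proportional to $e^{J\re\xi}$. This law has Gaussian tails on the scale $J^{-1/2}$, so $\E e^{\pm\bar\kappa|\xi-1|}=e^{O(\varepsilon/P)}$. Also $|U_r-F_1\cdots F_r|\le\sum_j|\xi_j-1|$. So integrating out the new rotors gives $e^{O(\varepsilon)}\psi(t)$ times an explicit constant. This constant has one factor $e^{\kappa_l/2\pi}$ for each non-zero row and one factor $\int e^{J\re\xi}d\xi$ for each new rotor. Now (\ref{equ:Rotor}) follows from (\ref{equ:Psi}).
\end{proof}

\section{Landscape of a Nearly Critical Block}\label{sec:block}
In this section we build a rotor out of discrete spins. To obtain bounded hyper-degree later, we allow each spin to be multiplied by a small independent noise. Let $\sigma=\sigma(q)\le1/K$ be a positive constant, to be fixed in Lemma~\ref{lem:Cumulant}.

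\begin{definition}
A complex random variable $W$ is a \emph{soft spin} if $W=XV$, where $X$ is uniform on $\Omega$, $V$ is independent of $X$, and $\E e^{\langle\varphi,V-1\rangle}\le e^{\sigma^2|\varphi|^2/2}$ for all $\varphi\in\C$.
\end{definition}

In particular $\E V=1$, and an ordinary spin is a soft spin with $V=1$. Define
\begin{equation}
\Lambda(\varphi)=\log\E e^{\langle\varphi,W\rangle},\qquad
a_2=\frac{\E|V|^2}{4},\qquad a_4=\frac{2(\E|V|^2)^2-\E|V|^4}{64}.
\end{equation}
The next lemma is the reason for the assumption $q\ge5$. It says that $\Lambda$ is rotation invariant through order four.

\begin{lemma}\label{lem:Cumulant}
If $\sigma$ is small enough in terms of $q$, there is $c_1>0$ such that every soft spin has $a_2\in[\frac14,\frac12]$ and $a_4\in[\frac1{128},\frac1{32}]$, and with $r=|\varphi|$,
\begin{align}
\Lambda(\varphi)&=a_2r^2-a_4r^4+O(r^5)&&\text{for }r\le1,\label{equ:Local}\\
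\Lambda(\varphi)&\le a_2r^2-c_1\min(r^4,r^2)&&\text{for all }r.\label{equ:Global}
\end{align}
\end{lemma}

\begin{proof}
We have $\E|V|^2\ge1$, and $\E|V|^2$ and $\E|V|^4$ tend to $1$ uniformly as $\sigma\to0$. This gives the ranges of $a_2$ and $a_4$. Since $q\ge5$, we have $\E X^k=0$ for $1\le|k|\le4$. So for every $u$ with $|u|=1$, the first four moments of $\langle u,X\rangle$ are $0,\frac12,0,\frac38$. Therefore
\[
\E e^{\langle\varphi,W\rangle}=1+\frac{r^2}4\E|V|^2+\frac{r^4}{64}\E|V|^4+O(r^5)\qquad(r\le1),
\]
with a constant that is uniform for $\sigma\le1$. Taking logarithms gives (\ref{equ:Local}). This implies (\ref{equ:Global}) for $r\le r_0$, where $r_0>0$ does not depend on $\sigma$.

Next we claim that $\E e^{r\langle u,X\rangle}<e^{r^2/4}$ for all $r>0$. For $r\ge4$ this follows from $\langle u,X\rangle\le1$. For $0<r\le4$, all moments of order at least four are at most $3/8$, so
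\[
\E e^{r\langle u,X\rangle}\le1+\frac{r^2}4+\frac{r^4}{64}\Big(1+\frac r5+\frac{7r^2}{90}\Big)
<1+\frac{r^2}4+\frac{r^4}{64}\Big(2+\frac{r^2}6\Big)\le e^{r^2/4}.
\]
By compactness and the bound $\log\E e^{r\langle u,X\rangle}\le r$, there is $c_0>0$ such that $\log\E e^{r\langle u,X\rangle}\le(\frac14-c_0)r^2$ for all $r\ge r_0$. Conditioning on $X$ gives $\Lambda(\varphi)\le\log\E e^{\langle\varphi,X\rangle}+\sigma^2r^2/2$. If $\sigma^2\le c_0$, then $\Lambda(\varphi)\le(a_2-c_0/2)r^2$ for $r\ge r_0$. This completes the proof of (\ref{equ:Global}).
\end{proof}

Let $s$ be a large integer, and let $W$ be a soft spin with $|W|\le s$. Define $\rho$, $M$ and $g\in[1,3]$ by
\begin{equation}\label{equ:Scales}
\rho=s^{-4},\qquad M=s^{19},\qquad\frac1{2g}=a_2-2a_4\rho^2.
\end{equation}
These scales make $M\rho^4=s^3$ large and $M\rho^5=1/s$ small. A \emph{block} consists of $M$ independent copies of $W$, with sum $S$, reweighted by the ferromagnetic factor $\exp(g|S|^2/2M)$. Its \emph{order parameter} is
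\begin{equation}\label{equ:Order}
\hat Y=\frac{gS}{\rho M}.
\end{equation}

\begin{lemma}\label{lem:Block}
For all sufficiently large $s$, the following hold.
\begin{enumerate}
\item[(a)] The normalization constant of a block is $e^{O(1/s)}\Gamma_2$, where $\Gamma_2=\frac1{2g}\sqrt{\pi M/a_4}\;e^{a_4s^3}$.
\item[(b)] $\hat Y$ can be coupled with a rotor $U$ of density $e^{O(1/s)}$ so that $\PP(|\hat Y-U|>2/s)\le e^{-cs}$.
\item[(c)] $\E\exp(t|\hat Y|^3)\le e^{Ct}$ for $0\le t\le s$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $G$ be an independent standard Gaussian vector in $\R^2=\C$, and put $\varphi=\rho\hat Y+\sqrt{g/M}\,G$. Completing the square shows that the normalization constant is $\frac M{2\pi g}\int_\C e^{MF}$, and that $\varphi$ has density proportional to $e^{MF}$, where
\[
F(\varphi)=\Lambda(\varphi)-\frac{|\varphi|^2}{2g}.
\]
Fix a constant $R_0\ge2$ with $c_1R_0^2\ge1/8\ge4a_4$. By Lemma~\ref{lem:Cumulant} and (\ref{equ:Scales}), with $r=|\varphi|$,
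\begin{align}
MF(\varphi)&=a_4s^3-Ma_4(r^2-\rho^2)^2+O(1/s)&&\text{for }r\le R_0\rho,\label{equ:Hat}\\
MF(\varphi)&\le-\tfrac12c_1M\min(r^4,r^2)&&\text{for }r\ge R_0\rho.\label{equ:Tail}
\end{align}
Let $\mathcal A$ be the annulus $|r-\rho|\le\rho/s$. Substituting $r^2-\rho^2$ as the variable of integration gives
\begin{equation}\label{equ:Annulus}
\int_{\mathcal A}e^{MF}=e^{O(1/s)}\,\pi\sqrt{\pi/(Ma_4)}\;e^{a_4s^3}.
\end{equation}
On the rest of the disc $r\le R_0\rho$ we have $(r^2-\rho^2)^2\ge\rho^4/s^2$, so $MF\le a_4s^3-a_4s+O(1)$. By (\ref{equ:Tail}), the integral outside the disc is $O(1)$. This proves (a), and shows that $\PP(\varphi\notin\mathcal A)\le e^{-cs}$.

Let $U=\varphi/|\varphi|$ if $\varphi\in\mathcal A$, and let $U$ be an independent uniform rotor otherwise. By (\ref{equ:Hat}), $U$ has density $e^{O(1/s)}$. Also $|\hat Y-\varphi/\rho|=\sqrt g\,s^{-11/2}|G|$, which is at most $1/s$ except with probability $e^{-cs}$. This proves (b).

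For (c), note that $|\hat Y|\le3s^5$ always. Let $2R_0\le R\le3s^5$ and $r_1=R\rho/2$. Then $\min(r_1,1/r_1)\ge\rho$, so
\[
M\min(r_1^4,r_1^2)\ge M\rho r_1^3=s^3R^3/8.
\]
The integral (\ref{equ:Annulus}) is at least $1$, so (\ref{equ:Tail}) gives $\PP(|\varphi|\ge r_1)\le Ce^{-cs^3R^3}$. The Gaussian term satisfies
\[
\PP\big(|\hat Y-\varphi/\rho|\ge R/2\big)=\exp(-s^{11}R^2/8g)\le e^{-cs^3R^3}.
\]
Hence $\PP(|\hat Y|\ge R)\le Ce^{-cs^3R^3}$ for all $R\ge2R_0$. This gives (c) for $t=s$, and Jensen's inequality gives it for $t\le s$.
\end{proof}

So blocks can replace rotors in any ferromagnetic cubic.

\begin{corollary}\label{cor:Substitute}
Let $H$ be a ferromagnetic cubic in $p$ variables with total weight at most $\Sigma$, where $\Sigma\ge1$. Let $\hat Y_1,\ldots,\hat Y_p$ be the order parameters of independent blocks with $s\ge C(p+\Sigma)/\varepsilon$, for a large enough constant $C$. Then for every probe $f$,
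\[
\E\,e^{H(\hat Y)+f(\hat Y_1)}=e^{O(\varepsilon)}\int e^{H(Y)+f(Y_1)}\,dY.
\]
\end{corollary}

\begin{proof}
Write $\Phi(Y)=H(Y)+f(Y_1)$. Then $|\Phi(Y)|\le t(1+\max_a|Y_a|^3)$ with $t=\Sigma+K+1\le s/2$. In particular $\int e^\Phi\ge e^{-2t}$. Couple each $\hat Y_a$ with a rotor $U_a$ as in Lemma~\ref{lem:Block}(b), independently for different $a$. Then $\E e^{\Phi(U)}=e^{O(p/s)}\int e^\Phi$.

Outside an event $\mathcal E$ of probability at most $pe^{-cs}$, we have $|\hat Y_a-U_a|\le2/s$ for all $a$, and so $|\Phi(\hat Y)-\Phi(U)|=O(\Sigma/s)$. By Cauchy--Schwarz and Lemma~\ref{lem:Block}(c),
\[
\E\big[e^{\Phi(\hat Y)};\mathcal E\big]\le(pe^{-cs})^{1/2}\big(pe^{O(t)}\big)^{1/2}\le\varepsilon e^{-2t}.
\]
The same bound holds for $U$ in place of $\hat Y$, and the claim follows.
\end{proof}

\section{Hardness on Tree-like Hyper-graphs}\label{sec:hardness}
The model built so far is dense, and its couplings are small and unequal. We now realize it by unit triangles. Expand one interaction in its Fourier series,
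\begin{equation}\label{equ:Fourier}
e^{\beta\re X}=z_\beta\sum_{k\in\Z/q\Z}\lambda_kX^k\qquad(X\in\Omega),
\end{equation}
normalized so that $\lambda_0=1$. Note that $\lambda_{-k}=\lambda_k$.

\begin{lemma}\label{lem:Fourier}
We have $1>\lambda_1>\lambda_2>\cdots>\lambda_{\lfloor q/2\rfloor}>0$. As $\beta\to\infty$ we have $\lambda_1\to1$, and $\lambda_2\le\lambda_1^2$ for all large $\beta$.
\end{lemma}

\begin{proof}
Let $p_t$ be the law at time $t$ of the rate one simple random walk on $\Z/q\Z$ started at $0$. Then $e^{\beta(\re X-1)}=\sum_kp_\beta(k)X^k$, so $\lambda_k=p_\beta(k)/p_\beta(0)>0$. For $0\le j<\lfloor q/2\rfloor$, the differences $d_j=p_t(j)-p_t(j+1)$ satisfy $\dot d_j=\frac12(d_{j-1}+d_{j+1})-d_j$. Here $d_{-1}=-d_0$, while $d_{\lfloor q/2\rfloor}$ equals $0$ for odd $q$ and $-d_{q/2-1}$ for even $q$. This linear system is irreducible and has non-negative off-diagonal entries. It starts from $(1,0,\ldots,0)$, so all $d_j$ are positive for $t>0$.

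Put $\theta=2\pi/q$ and $w=e^{-\beta(1-\cos\theta)}$. As $\beta\to\infty$, we have $\lambda_k=1-2w(1-\cos k\theta)+o(w)$. Since $\cos\theta>0$,
\[
1-\cos2\theta=2(1+\cos\theta)(1-\cos\theta)>2(1-\cos\theta),
\]
which gives the last claim.
\end{proof}

Our first gadget gives a spin many points of attachment. Take a complete binary tree of even depth $D$ with a spin at each vertex and no fields. Replace every edge $uv$ by a triangle $(u,v,w)$, where $w$ is a new spin with $h_w=1$. We call this a \emph{triangle tree}. With $\mu=\lambda_1^2$, its \emph{output} is
\begin{equation}\label{equ:Output}
W=(2\mu)^{-D}\sum_{v\text{ leaf}}X_v .
\end{equation}
For $D=0$ the tree is a single spin, and its output is a soft spin at every temperature.

\begin{lemma}\label{lem:Tree}
If $\beta$ is large enough in terms of $q$, then for every even $D$ the output of a triangle tree is a soft spin $W=XV$, where $X$ is the spin at the root. Moreover $|W|\le\mu^{-D}$.
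\end{lemma}

\begin{proof}
Summing over $X_w$ leaves a factor proportional to $\sum_k\lambda_k^2(X_uX_v)^k$ on the edge $uv$. Conjugate the spins at odd levels, which changes neither the root nor the leaves. Then the root is uniform, and each child $v$ equals its parent times $\xi_v$. The $\xi_v$ are independent and identically distributed on $\Omega$ with mean $\mu$, and they are independent of the root.

We claim that $\E e^{\langle\varphi,\xi-\mu\rangle}\le e^{\sigma^2|\varphi|^2/4}$ for large $\beta$. For $|\varphi|\ge8/\sigma^2$ this follows from $|\xi-\mu|\le2$. For smaller $|\varphi|$, the left side is at most $1+\frac12|\varphi|^2e^{16/\sigma^2}(1-\mu^2)$, and $\mu\to1$.

Let $V_j=\bar X(2\mu)^{-j}\sum_vX_v$, with the sum over level $j$. Then $V_0=1$ and $V_D=V$. Given the earlier levels, $V_j-V_{j-1}$ is a sum of $2^j$ independent terms, each a rotation of $(2\mu)^{-j}(\xi_v-\mu)$. Hence, when $2\mu^2\ge3/2$,
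\[
\log\E e^{\langle\varphi,V-1\rangle}\le\frac{\sigma^2|\varphi|^2}4\sum_{j\ge1}(2\mu^2)^{-j}\le\frac{\sigma^2|\varphi|^2}2 .
\]
The bound on $|W|$ is immediate from (\ref{equ:Output}).
\end{proof}

The mixed moments of $V$ and $\bar V$ of order at most four satisfy a recursion in the depth. So $a_2$ and $a_4$ can be computed in time polynomial in $D$.

Our second gadget produces a weak coupling. Let $\chi$ be a monomial with $r\le3$ factors in existing spins and their conjugates, and let $L\ge12$. A \emph{chain} for $\chi$ consists of the triangles $(v_{j-1},u_j,v_j)$ for $1\le j\le L$. The spins $v_0,\ldots,v_L$ are new, and among them only $v_0$ and $v_L$ carry a field. The first, second and third factor of $\chi$ receive a position $j$ in $\{1,2\}$, in $\{\lfloor L/2\rfloor,\lfloor L/2\rfloor+1\}$ and in $\{L-1,L\}$, respectively. The position is odd if the factor is conjugated and even otherwise. At these positions, $u_j$ is the spin of the factor. Every other $u_j$ is a new spin with a field. A chain has $\ell=2L+2-r$ interactions, counting both triangles and fields.

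\begin{lemma}\label{lem:Chain}
The weight of a chain, averaged over its new spins, is $z_\beta^\ell\sum_k\lambda_k^\ell\chi^k$.
\end{lemma}

\begin{proof}
Expand every interaction by (\ref{equ:Fourier}), and let $k_j$ be the index of the $j$-th triangle. Averaging over $v_1,\ldots,v_{L-1}$ forces $k_j=(-1)^jk$ for a single $k$. Averaging over a spin with a field forces the index of that field to be opposite to the index of its triangle. So each interaction contributes $z_\beta\lambda_k$, and the existing spins contribute $\chi^k$.
\end{proof}

Fix $\beta_0=\beta_0(q)$ such that for all $\beta\ge\beta_0$, Lemma~\ref{lem:Tree} applies, $\lambda_2\le\lambda_1^2$ and $\mu\ge2^{-1/153}$. We can now assemble the reduction.

\begin{theorem}\label{thm:Simulation}
Fix $q\ge5$ and a rational $\beta>0$. Given a non-singular rational matrix $B$ and $0<\varepsilon<1$, each of the following can be produced by a randomized algorithm, in time polynomial in $\size(B)$ and $1/\varepsilon$ and with success probability at least $1-\varepsilon$.
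\begin{enumerate}
\item[(a)] A unit triangle model and a number $\Gamma$ such that $e^{-\varepsilon}\,\Gamma\,\Theta(B)\le Z\le e^{\varepsilon}\,\Gamma\,\Theta(B)$.
\item[(b)] A unit triangle model with a marked spin $X_0$ such that
\[
\big|\E\re X_0-\E_B\cos(2\pi x_1/q)\big|\le0.005 .
\]
\end{enumerate}
The girth of the model is at least $c\log(N/\varepsilon)$, where $N$ is its number of spins. If $\beta\ge\beta_0(q)$, every hyper-degree is at most three.
\end{theorem}

\begin{proof}
It is enough to treat small $\varepsilon$ and to obtain errors $O(\varepsilon)$. Take $H$ from Lemma~\ref{lem:Rotor}, with $p$ rotors and total weight $\Sigma\ge1$. Let $s=\lceil C(p+\Sigma)/\varepsilon^2\rceil$ for a large constant $C$. If $\beta<\beta_0$, let $D=0$. Otherwise let $D$ be the least even integer with $2^D\ge s^{152}$, so that $2^D\le s^{153}$. In both cases the output of a triangle tree is a soft spin with $|W|\le\mu^{-D}\le s$.

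\emph{The weighted model.} Take $pM$ disjoint triangle trees of depth $D$, and divide them into $p$ groups of size $M$. Let $S_a$ be the sum of the outputs in group $a$, and let $\hat Y_a=gS_a/(\rho M)$. For part (b), take one more tree, with root $X_0$ and output $W_0$. Write $\E_0$ for expectation under the distribution of these independent trees. Define
\begin{equation}\label{equ:H1}
H_1=\sum_{a=1}^p\frac g{2M}|S_a|^2+H(\hat Y)+K\langle W_0,\hat Y_1\rangle,
\end{equation}
where the last term is present only in part (b). The first term turns each group into a block.

In part (a), Lemma~\ref{lem:Block}(a), Corollary~\ref{cor:Substitute} and Lemma~\ref{lem:Rotor} with $f=0$ give
\begin{equation}\label{equ:WeightedZ}
\E_0e^{H_1}=e^{O(\varepsilon)}\,\Gamma_2^p\,\Gamma_1\,\Theta(B).
\end{equation}

In part (b), define $f_\omega(y)=\log\E\exp(K\langle\omega V,y\rangle)$ for $\omega\in\Omega$. This function is convex. Since $\E V=1$ and $K\sigma\le1$,
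\begin{equation}\label{equ:Probe}
K\langle\omega,y\rangle\le f_\omega(y)\le K\langle\omega,y\rangle+|y|^2/2 .
\end{equation}
So $f_\omega$ is a probe, and the same three results give
\[
\E_0\big[e^{H_1};X_0=\omega\big]=e^{O(\varepsilon)}\,q^{-1}\,\Gamma_2^p\,\Gamma_1\,\Theta(B)\,\E_B\,e^{f_\omega(\ee(x_1/q))}.
\]
For $y\in\Omega$, the value $f_\omega(y)$ depends only on $\bar\omega y$. So $\sum_\omega e^{f_\omega(y)}$ is the same for all $y\in\Omega$. By (\ref{equ:Probe}) and (\ref{equ:K}), the term $\omega=y$ makes up a fraction at least $0.999$ of this sum. Therefore
\begin{equation}\label{equ:WeightedM}
\bigg|\frac{\E_0[e^{H_1}\re X_0]}{\E_0e^{H_1}}-\E_B\cos(2\pi x_1/q)\bigg|\le0.002+O(\varepsilon).
\end{equation}

\emph{Replacing the weights by chains.} Substitute (\ref{equ:Output}) into (\ref{equ:H1}) and expand, without merging or simplifying terms. This writes $H_1=\sum_\alpha J_\alpha\re\chi_\alpha$ as a ferromagnetic cubic in the leaf spins, with polynomially many terms. Its total weight is its value when all leaves equal $1$, which is at most
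\[
\tfrac12pgMs^2+\Sigma(3s^5)^3+3Ks^6\le s^{23}.
\]
Let $\tau=\max(\lambda_1,\lambda_2/\lambda_1)$, which is less than $1$ by Lemma~\ref{lem:Fourier}. Let $L$ be the least integer with $\tau^L\le s^{-26}$. For large $s$ we have $L\ge12$. Let $\ell_\alpha\in[L,2L+1]$ be the number of interactions in a chain for $\chi_\alpha$. Independently for each $\alpha$, attach $N_\alpha$ such chains to the trees, where $N_\alpha$ is Poisson with mean
\[
\nu_\alpha=\frac{J_\alpha}{2\lambda_1^{\ell_\alpha}} .
\]
This is the unit triangle model that we output. Let $I$ be its number of interactions. By (\ref{equ:Fourier}), the partition function of a triangle tree has one factor $q$ for each spin and one factor $z_\beta$ for each interaction. So Lemma~\ref{lem:Chain} gives
\begin{equation}\label{equ:UnitZ}
Z=q^Nz_\beta^I\,\E_0\Psi,\qquad
\Psi=\prod_\alpha(1+\phi_\alpha)^{N_\alpha},\qquad
\phi_\alpha=\sum_{k\ne0}\lambda_k^{\ell_\alpha}\chi_\alpha^k .
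\end{equation}
Moreover, the tree spins have density proportional to $\Psi$ with respect to the independent trees.

Fix the tree spins. By Lemma~\ref{lem:Fourier}, $\phi_\alpha=2\lambda_1^{\ell_\alpha}(\re\chi_\alpha+O(\tau^L))$. The generating function of the Poisson law shows that the mean $\bar\Psi$ of $\Psi$ over the $N_\alpha$, and its variance, satisfy
\[
\bar\Psi=\exp\Big(\sum_\alpha\nu_\alpha\phi_\alpha\Big)=e^{H_1+O(s^{-3})},\qquad
\frac{\operatorname{Var}\Psi}{\bar\Psi^2}=\exp\Big(\sum_\alpha\nu_\alpha\phi_\alpha^2\Big)-1=O(s^{-3}).
\]
These bounds are uniform in the spins. So the mean of $\E_0|\Psi-\bar\Psi|$ is $O(s^{-3/2})\E_0\bar\Psi$. By Markov's inequality, with probability $1-O(1/s)$,
\[
\E_0|\Psi-e^{H_1}|=O(s^{-1/2})\,\E_0e^{H_1}=O(\varepsilon)\,\E_0e^{H_1}.
\]
Now (\ref{equ:WeightedZ}) and (\ref{equ:UnitZ}) give (a) with $\Gamma=q^Nz_\beta^I\Gamma_2^p\Gamma_1$, and (\ref{equ:WeightedM}) gives (b).

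\emph{Size, girth and hyper-degree.} Since $L=O(\log s)$, the expected number of chains $\nu=\sum_\alpha\nu_\alpha$ is polynomial in $s$. The actual number exceeds $s\nu$ with probability at most $1/s$. The trees contain no cycles, so every cycle runs along some chain between two of its attachment positions. These positions are at least $L/4$ apart. Hence the girth is at least $L/4\ge c\log s$, and $N/\varepsilon$ is polynomial in $s$.

Suppose that $\beta\ge\beta_0$. Then $\tau=\lambda_1$, so $2\lambda_1^{\ell_\alpha}\ge2\lambda_1^3s^{-52}\ge s^{-52}$, and $\nu\le s^{75}$. Given the number of chains and the tree in which each attachment lies, the attachments are independent uniform leaves of those trees. So the expected number of pairs of attachments at the same leaf is at most $\frac92(\nu^2+\nu)2^{-D}\le9s^{-2}$. If there is no such pair, then each leaf lies in at most two triangles, and every other spin lies in at most three.

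If there are more than $s\nu$ chains, or if $\beta\ge\beta_0$ and some leaf is used twice, we output a single spin and count this as a failure. In this way the bounds on size, girth and hyper-degree always hold.
\end{proof}

Our main theorem follows by applying this simulation to a rescaled lattice.

\begin{theorem}\label{thm:Hardness}
Fix $q\ge5$, a rational $\beta>0$ and $\delta>0$. There are constants $c,C>0$ with the following property. Consider unit triangle models with $N$ spins and girth at least $c\log N$, and, if $\beta\ge\beta_0(q)$, with hyper-degree at most three. Suppose that a randomized polynomial time algorithm performs one of the following tasks on all such models:
\begin{enumerate}
\item[(a)] approximate $Z$ within a factor $\exp(N^{1-\delta})$;
\item[(b)] decide whether the magnetization of a given spin is at most $0.01$ or at least $0.99$, given that one of the two holds;
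\item[(c)] sample from the model within total variation distance $1/5$.
\end{enumerate}
Then $\GapSVP_{C\sqrt n}$ can be solved in randomized polynomial time. In case (a), the theta function of an arbitrary rational lattice has a fully polynomial randomized approximation scheme, and the factor $C\sqrt n$ improves to $\sqrt{n/\log n}$.
\end{theorem}

\begin{proof}
Failure probabilities are reduced by repetition, and we may assume that $n$ is large.

(a) Apply the algorithm to $k$ disjoint copies of the model from Theorem~\ref{thm:Simulation}(a), and take the $k$-th root. This estimates $\log Z$ with error at most $(kN)^{1-\delta}/k$, which is at most $\varepsilon$ for $k=\lceil(N/\varepsilon)^{1/\delta}\rceil$. The girth is still logarithmic in $kN$. Dividing by $\Gamma$ gives $\Theta(B)$ within a factor $e^{2\varepsilon}$, which is the approximation scheme.

Given an instance $B$ of $\GapSVP_{\sqrt{n/\log n}}$, choose a rational $t$ between $\sqrt{\log n}$ and $2\sqrt{\log n}$. If $\sv(B)\le1$, then $\Theta(tB)\ge1+n^{-4\pi}$. If $\sv(B)>\sqrt{n/\log n}$, then $\Theta(tB)\le(1-4^{-n})^{-1}$ by (\ref{equ:Banaszczyk}). The approximation scheme separates these cases.

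(b) Let $t=t(q)>0$ be a small rational constant and $C=1/t$. After rescaling, we must decide whether $\sv(B)\le t$ or $\sv(B)>\sqrt n$. For each $i\le n$, apply Theorem~\ref{thm:Simulation}(b) with $\varepsilon=1/(10n)$ and with column $i$ of $B$ moved to the first position.

If $\sv(B)>\sqrt n$, then $x=0$ has probability at least $1-4^{-n}$ by (\ref{equ:Banaszczyk}). So all $n$ marked spins have magnetization at least $0.99$.

If $\sv(B)\le t$, let $Bv$ be a shortest non-zero vector and $r=|Bv|$. The entries of $v$ have no common divisor, so $v_i\not\equiv0\pmod q$ for some $i$. Conditioned on a line $\{x+jv:j\in\Z\}$, the law of $j$ is proportional to $e^{-\pi r^2(j-j_0)^2}$ for some real $j_0$. Poisson summation on each line gives
\[
\big|\E_B\,\ee(x_i/q)\big|\le\frac{\sum_{k\in\Z}e^{-\pi(k-v_i/q)^2/r^2}}{1-\sum_{k\ne0}e^{-\pi k^2/r^2}}\le0.005
\]
when $t$ is small enough. So the $i$-th marked spin has magnetization at most $0.01$. We therefore answer that $\sv(B)>\sqrt n$ exactly when the algorithm reports a large magnetization for all $n$ models.

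(c) The mean of $\re X_0$ under the sampler differs from the magnetization by at most $2/5$. So averaging a constant number of samples performs task (b).
\end{proof}

In particular, unless $\GapSVP_{C\sqrt n}$ is easy, no polynomial time version of generalized BP gives a non-trivial guarantee for the magnetizations of these ferromagnets, whatever its initialization, schedule or choice of regions.

\end{document}
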